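\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\Ent}{\mathcal{E}}
\newcommand{\Sd}{\mathcal{S}_d}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ADL}{\mathrm{ADL}}
\newcommand{\ADLav}{\mathrm{ADL}_{\mathrm{av}}}
\newcommand{\len}{\operatorname{len}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\inner}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{Approximate Description Length and Covering Numbers\\ in Every Output Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
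\maketitle

\begin{abstract}
Daniely and Katzhendler proved that a class of real-valued functions with log-covering numbers $n/\eps^{p}$, $p<2$, has Approximate Description Length (ADL) $O(n)$. They also proved that no single norm extends the resulting equivalence to functions with values in $\R^d$.

We extend their theorem to every $d$, with the optimal dependence on $d$. We first identify all the norms whose covering numbers are controlled by ADL. If the log-covering numbers in these norms are at most $n/\eps^p$, we show that the ADL is $O(n+(nd^{p/2})^{4/(4+p)})$. At the endpoint $p=2$, squared Gaussian complexity $n\ge1$ gives ADL $O(n+(nd)^{2/3})$. These bounds have no logarithmic factors and do not depend on the sample size. The covering bound is tight for all $d$ and all $n\ge\log(2d)$. In particular, the one dimensional equivalence persists up to dimension of order $\sqrt n$, and no further.
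\end{abstract}

\section{Introduction}

The Approximate Description Length of a class is the number of bits needed to specify an unbiased, constant variance estimate of any of its functions. Daniely and Granot \cite{DG19} introduced it to bound the sample complexity of neural networks, and developed it further in \cite{DG24}. The analysis in \cite{DG19} goes layer by layer, so classes with high dimensional output are central to the method.

Daniely and Katzhendler \cite{DK} compared ADL with covering numbers. For real-valued classes, ADL $n$ gives log-covering numbers $O(n/\eps^2)$, and log-covering numbers $n/\eps^p$ with $p<2$ give ADL $O(n)$ \cite[Theorems 1.9 and 1.13]{DK}. For output in $\R^d$ their answer is negative. Given any norm for which the first implication holds, they construct a set with log-covering numbers $1/\eps^2$ in that norm and ADL of order $d^{1/4}$ \cite[Theorem 1.15]{DK}.

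This leaves open how much covering numbers do say about ADL in dimension $d$. We answer this up to a constant factor, using all such norms together. We know of no earlier upper bound of this kind, other than the bound $O(nd^{p/2})$ obtained by running the argument of \cite{DK} in the Euclidean norm.

\subsection{Notation}
We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$, and $a\lesssim_p b$ if $C$ may depend on $p$. The letters $c,C$ denote positive universal constants, and logarithms are natural. The Euclidean and spectral norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. Let $\Sd$ be the set of positive semidefinite $d\times d$ matrices of trace at most $1$. For $\Sigma\in\Sd$ put $\|v\|_\Sigma=\sqrt{v^T\Sigma v}$.

Throughout, $\HH$ is a nonempty class of functions from $\XX$ to $\R^d$. A \emph{sample} $(A,\DD)$ is a set $A\subset\XX$ of size at most $m$ with a distribution $\DD$ on it. No bound below depends on $m$, so we omit $m$ from the notation. In the examples $\XX$ is finite and $m=|\XX|$.

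\subsection{Covering Numbers and Gaussian Complexity}

\begin{definition}[Covering number]
Let $\|\cdot\|_L$ be a seminorm on $\R^d$. Then $\NN_L(\HH,\eps)$ is the least $k$ such that every sample has a set of at most $k$ functions $A\to\R^d$ that contains, for each $h\in\HH$, some $f$ with $\E_{x\sim\DD}\|h(x)-f(x)\|_L^2\le\eps^2$.\footnote{In \cite{DK} covering numbers are defined with $\DD$ uniform. The proof of their Theorem 1.13 needs covers for the distribution in the definition of ADL, so we allow every $\DD$.} Writing $\NN_\Sigma$ for the seminorm $\|\cdot\|_\Sigma$, we set
\[
\Ent(\HH,\eps)=\sup_{\Sigma\in\Sd}\log\NN_\Sigma(\HH,\eps).
\]
\end{definition}

If $u$ is a random unit vector and $\Sigma=\E uu^T$, then $\|v\|_\Sigma^2=\E\inner{u,v}^2$. Thus $\Ent$ is the ordinary $L_2$ entropy of the real-valued functions $(x,u)\mapsto\inner{u,h(x)}$, with $x$ and $u$ independent.

\begin{definition}[Gaussian complexity]
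With independent $g_x\sim N(0,\Sigma)$, let
\[
G(\HH)=\sup_{(A,\DD)}\ \sup_{\Sigma\in\Sd}\ \E\sup_{h\in\HH}\sum_{x\in A}\sqrt{\DD(x)}\,\inner{g_x,h(x)}.
\]
\end{definition}

\subsection{Approximate Description Length}

We use the definition of \cite{DK}, in which the variance is averaged over the sample.

\begin{definition}[Compressor]
Fix a sample. A \emph{decoder} is a map $\Phi$ from finite bit strings to functions $A\to\R^d$. A \emph{compressor of length $n$} consists of a decoder and, for each $h\in\HH$, a random string $s$ such that $\E\len(s)\le n$ and $\hat h=\Phi(s)$ satisfies
\begin{enumerate}
\item $\E\hat h(x)=h(x)$ for every $x\in A$;
\item $\E_{x\sim\DD}\E\|\hat h(x)-h(x)\|_\Sigma^2\le1$ for every $\Sigma\in\Sd$.
\end{enumerate}
If the second condition is required for only one given $\Sigma$, we speak of a \emph{$\Sigma$-compressor}.
\end{definition}

By linearity it suffices to check the second condition for $\Sigma=uu^T$ with $\|u\|=1$, which is how it appears in \cite{DK}.

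\begin{definition}[ADL]
$\ADL(\HH)$ is the infimum of those $n$ for which every sample has a compressor of length $n$. The \emph{average-direction} description length $\ADLav(\HH)$ is the infimum of those $n$ for which every sample and every $\Sigma\in\Sd$ have a $\Sigma$-compressor of length $n$.
\end{definition}

Clearly $\ADLav\le\ADL$, with equality when $d=1$.

\subsection{Our Contribution: The Price of the Output Dimension}

Our main theorem relates ADL to covering numbers in every dimension.

\begin{theorem}\label{thm:cover}
For every class and every $0<\eps\le1$ we have $\Ent(\HH,\eps)\lesssim(1+\ADL(\HH))/\eps^2$. Conversely, for every integer $1\le r\le d$,
\begin{equation}\label{eq:main}
\ADL(\HH)\lesssim r^2+\log(2d)+\left(\int_0^1\sqrt{\Ent\big(\HH,\eps\sqrt{r/d}\big)}\,d\eps\right)^2 .
\end{equation}
In particular, the following hold for $n\ge1$.
\begin{enumerate}
\item[(a)] If $0<p<2$ and $\Ent(\HH,\eps)\le n/\eps^p$ for all $0<\eps\le1$, then
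\[
\ADL(\HH)\lesssim_p n+\big(nd^{p/2}\big)^{4/(4+p)}.
\]
\item[(b)] If $\Ent(\HH,\eps)\le n\log(2/\eps)$ for all $0<\eps\le1$, then
\[
\ADL(\HH)\lesssim n\log(2+d^2/n).
\]
\end{enumerate}
\end{theorem}

For $d=1$, part (a) is \cite[Theorem 1.13]{DK}, and part (b) with Haussler's bound \cite{Hau} gives their bound for VC classes. Both parts give the same conclusion $\ADL=O(n)$ whenever $d\le\sqrt n$.

The integral in \eqref{eq:main} diverges at $p=2$. The next theorem reaches this endpoint without a logarithmic loss.

\begin{theorem}\label{thm:endpoint}
For both $n=1+\ADLav(\HH)$ and $n=1+G(\HH)^2$,
\[
\ADL(\HH)\lesssim n+(nd)^{2/3}.
\]
If $\HH$ takes values in the Euclidean unit ball, then also $G(\HH)^2\lesssim1+\ADLav(\HH)$.
\end{theorem}

For such bounded classes, $1+\ADL$ is therefore of order $G^2$ once $G\ge d$. The comparison between $G$ and $\ADLav$ concerns one seminorm at a time, and is a routine use of the majorizing measure theorem. The new step is the passage from $\ADLav$ to $\ADL$.

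The dependence on the dimension cannot be improved.

\begin{theorem}\label{thm:tight}
Let $d\ge1$ and $n\ge\max(1,\log(2d))$.
\begin{enumerate}
\item[(a)] For every $0<p\le2$ there is a finite class with values in $[0,1]^d$ such that $\Ent(\HH,\eps)\lesssim n/\eps^p$ for all $0<\eps\le1$ and
\[
\ADL(\HH)\gtrsim n+\big(nd^{p/2}\big)^{4/(4+p)}.
\]
For $p=2$ this class also has $\ADLav(\HH)\lesssim n$.
\item[(b)] There is a finite class with values in $[0,1]^d$ such that $\Ent(\HH,\eps)\lesssim n\log(2/\eps)$ for all $0<\eps\le1$ and $\ADL(\HH)\gtrsim n\log(2+d^2/n)$.
\end{enumerate}
\end{theorem}

We do not determine the optimal bound for $n<\log(2d)$.

Could other norms do better than the seminorms $\|\cdot\|_\Sigma$? For $K\ge1$, call a norm $\|\cdot\|_L$ on $\R^d$ \emph{$K$-admissible} if $\log\NN_L(\HH,\eps)\le K(1+\ADL(\HH))/\eps^2$ for all $\HH$, $m$ and $0<\eps\le1$. This includes the norms considered in \cite[Theorem 1.15]{DK}.

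\begin{theorem}\label{thm:norms}
For every $K$-admissible norm there is $\Sigma\in\Sd$ such that $\|v\|_L\lesssim\sqrt K\,\|v\|_\Sigma$ for all $v\in\R^d$.
\end{theorem}

So $\Ent$ already accounts for every admissible norm. In particular, Theorem \ref{thm:tight} gives a single class with ADL $\Omega(d^{2/3})$ whose log-covering numbers are $O(K\log(2d)/\eps^2)$ in every $K$-admissible norm. The example of \cite{DK} has ADL of order $d^{1/4}$ and depends on the norm, although it needs only a one point domain.

The proof of Theorem \ref{thm:norms} also gives a class on $d^2$ points with ADL $O(d)$ and $\log\NN_\infty(\HH,1/3)\gtrsim d^2$, already under the uniform distribution. Hence the $\ell_\infty$ covering bound stated in \cite[Theorem 1.10]{DK} fails for the averaged definition of ADL. We do not use that bound. The example does not affect its counterpart in \cite{DG19}, where the variance is bounded at every point. Our lower bounds on ADL hold for both definitions, and our upper bounds concern the averaged one.

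The main tool is a cover that serves all $\Sigma$ at once, built in Lemma \ref{lem:key}. The closest idea we know is that of Harbuzova, Ordentlich and Polyanskiy \cite{HOP}, who study one codebook for a Gaussian source under all weighted squared errors. Here the object to be covered is an arbitrary set of matrices, known only through its covering numbers.

\section{Proofs of the Compression Lemmas}

Fix a sample. We represent a function $h$ by the matrix $t\in\R^{A\times d}$ with rows $\sqrt{\DD(x)}\,h(x)^T$, and write $T$ for the set of matrices representing $\HH$. For a matrix $y$ let $\|y\|_\Sigma=\|y\Sigma^{1/2}\|_F$, so that $\|t\|_\Sigma^2=\E_{x\sim\DD}\|h(x)\|_\Sigma^2$.

A list of strings $s_i$ can be encoded in $O(\sum_i(1+\len(s_i)))$ bits. By averaging $k$ independent runs of a compressor of length $n$, we can therefore divide its variance by $k$ at length $O(k(1+n))$. So in upper bounds on $\ADL$ or $\ADLav$ it suffices to obtain variance $O(1)$. Replacing $\DD$ by its average with the uniform distribution, we may then assume that $\DD$ has full support, so that $t$ determines $h|_A$. In the same way, for $\ADLav$ we may assume $\Sigma\succ0$.

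\subsection{From Compressors to Covers}

\begin{definition}
A set $\mathcal Y$ of matrices is a \emph{simultaneous $\eps$-cover} of $T$ if for every $t\in T$ and every $\Sigma\in\Sd$ there is $y\in\mathcal Y$ with $\|y-t\|_\Sigma\le\eps$.
\end{definition}

The point $y$ may depend on $\Sigma$, but the set $\mathcal Y$ may not. The next lemma is the argument of \cite[Theorem 1.9]{DK}.

\begin{lemma}\label{lem:converse}
Let $0<\eps\le1$. A compressor of length $n$ yields a simultaneous $\eps$-cover of log-size $O((1+n)/\eps^2)$. Also, $\Ent(\HH,\eps)\lesssim(1+\ADLav(\HH))/\eps^2$.
\end{lemma}
\begin{proof}
Average $\lceil4/\eps^2\rceil$ runs. The expected length is at most some $n'\lesssim(1+n)/\eps^2$. Let $\mathcal Y$ consist of the outputs on strings of length at most $4n'$. Fix $t$ and $\Sigma$. By Markov's inequality, the length exceeds $4n'$ with probability at most $1/4$, and the error in $\|\cdot\|_\Sigma$ exceeds $\eps$ with probability at most $1/4$. Hence some $y\in\mathcal Y$ has $\|y-t\|_\Sigma\le\eps$. The same argument turns a $\Sigma$-compressor into a cover for that $\Sigma$.
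\end{proof}

\subsection{From Covers to Compressors}

We first show that the encoder may be told $\Sigma$, as long as the decoder is not.

\begin{lemma}\label{lem:minimax}
Fix a decoder $\Phi$, a matrix $t$ and $\sigma>0$. Suppose that for every positive definite $\Sigma\in\Sd$ there is a random string $s$ with $\E\len(s)\le n$, $\E\Phi(s)=t$ and $\E\|\Phi(s)-t\|_\Sigma^2\le\sigma^2$. Then one random string satisfies these conditions for all $\Sigma\in\Sd$, with $2\sigma^2$ in place of $\sigma^2$.
\end{lemma}
\begin{proof}
Consider all random strings with $\E\len(s)\le n$ for which $\Phi(s)$ has mean $t$ and finite second moment. The matrices $V=\E(\Phi(s)-t)^T(\Phi(s)-t)$ form a nonempty convex set $\mathcal V$, and $\E\|\Phi(s)-t\|_\Sigma^2=\tr(\Sigma V)$. It suffices to find $V\in\mathcal V$ with $V\prec2\sigma^2I$.

If there is none, separation gives a nonzero symmetric $\Sigma_0$ such that
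\[
\tr(\Sigma_0V)\ge\sup_{V'\prec2\sigma^2I}\tr(\Sigma_0V')\qquad\text{for all }V\in\mathcal V.
\]
The supremum is finite, so $\Sigma_0\succeq0$. Normalize $\tr\Sigma_0=1$, so that the supremum is $2\sigma^2$. Then $\Sigma=\frac23\Sigma_0+\frac1{3d}I$ has $\tr(\Sigma V)\ge\frac43\sigma^2$ for all $V\in\mathcal V$, contrary to the hypothesis.
\end{proof}

We remove bias by randomized telescoping. This device is used for ADL in \cite{DK,DG24}. It is also standard in Monte Carlo estimation, as is the choice of probabilities below \cite{RG}.

\begin{lemma}\label{lem:debias}
For every decoder $\Phi$ there is a decoder $\Phi^*$, depending only on $\Phi$, with the following property. Let $t$ be a matrix and $\Sigma\succ0$. Let $s_0,s_1,\ldots$ be random strings with
\[
\E\len(s_j)\le n_j,\qquad \E\|\Phi(s_j)-t\|_\Sigma^2\le4^{-j},\qquad \sum_j2^{-j}\sqrt{n_j}<\infty.
\]
Assume that the sequence is infinite, or that its last term satisfies $\E\Phi(s_J)=t$. Then there is a random string $s$ with
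\[
\E\Phi^*(s)=t,\qquad \E\|\Phi^*(s)-t\|_\Sigma^2\le13,\qquad \E\len(s)\lesssim\Big(1+\sum_j2^{-j}\sqrt{n_j}\Big)^2.
\]
\end{lemma}
\begin{proof}
Put $Y_j=\Phi(s_j)$. For $j\ge1$ let $\ell_j=j+n_j+n_{j-1}$, and let
\[
S=\sum_{j\ge1}2^{-j}\sqrt{\ell_j}\lesssim1+\sum_{j\ge0}2^{-j}\sqrt{n_j}.
\]
Let $q_j$ be $\min(1,2^{-j}S/\sqrt{\ell_j})$, rounded up to a power of two. Since $4^{-j}\le q_j\le1$, the pair $(j,q_j)$ takes $O(j)$ bits. Draw Bernoulli variables $B_j$ with means $q_j$, independently of each other and of the strings. The string $s$ lists $s_0$ and the tuples $(j,q_j,s_j,s_{j-1})$ for which $B_j=1$. The decoder $\Phi^*$ returns
\[
X=Y_0+\sum_{j\ge1}\frac{B_j}{q_j}(Y_j-Y_{j-1}).
\]
Since $\sum_jq_j\ell_j\le2S^2$, the list is almost surely finite and $\E\len(s)\lesssim1+n_0+S^2$.

The partial sum $X_k$ up to index $k$ satisfies
\[
X_k-t=(Y_k-t)+\sum_{j=1}^k\Big(\frac{B_j}{q_j}-1\Big)(Y_j-Y_{j-1}).
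\]
The terms of the last sum have mean zero, and are orthogonal in $L_2$ to each other and to $Y_k-t$. Their second moments add up to at most
\[
9\sum_{j\ge1}\frac{4^{-j}}{q_j}\le9\sum_{j\ge1}\Big(4^{-j}+\frac{2^{-j}\sqrt{\ell_j}}{S}\Big)\le12.
\]
For a finite sequence take $k=J$. For an infinite one, $Y_k\to t$ and $X_k\to X$ in $L_2$. In both cases $\E X=t$ and $\E\|X-t\|_\Sigma^2\le13$.
\end{proof}

\subsection{A Single Seminorm}

Let $w_\Sigma(T)=\E\sup_{t\in T}\inner{g,t\Sigma^{1/2}}$, where $g$ is a standard Gaussian matrix. Thus $G(\HH)$ is the supremum of $w_\Sigma(T)$ over samples and over $\Sigma$. The next lemma reads generic chaining as a variable-length code, a point of view developed in \cite{CR}.

\begin{lemma}\label{lem:gauss}
If $\DD$ has full support and $\Sigma\succ0$, there is a $\Sigma$-compressor of length $O(1+w_\Sigma(T)^2)$. Hence $\ADLav(\HH)\lesssim1+G(\HH)^2$. If $\HH$ takes values in the unit ball, then $G(\HH)^2\lesssim1+\ADLav(\HH)$.
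\end{lemma}
\begin{proof}
Assume that $w_\Sigma(T)<\infty$. The majorizing measure theorem \cite[Theorem 2.4.1]{Tal} gives sets $T_k$ with $|T_k|\le2^{2^k}$ such that
\[
\sum_{k\ge0}2^{k/2}\Delta_k(t)\lesssim w_\Sigma(T)\qquad\text{for all }t\in T,
\]
where $\Delta_k(t)$ is the $\|\cdot\|_\Sigma$-distance from $t$ to $T_k$. Let $k_j$ be the least $k$ with $\Delta_k(t)\le2^{-j}$. Let $s_j$ name $k_j$ and a nearest point of $T_{k_j}$, in $O(2^{k_j})$ bits. If $k_j=k\ge1$ then $2^{-j}<\Delta_{k-1}(t)$, so
\[
\sum_{j\ge0}2^{-j}2^{k_j/2}\le2+2\sum_{k\ge1}2^{k/2}\Delta_{k-1}(t)\lesssim1+w_\Sigma(T).
\]
Lemma \ref{lem:debias} now gives the compressor.

For the last claim take any sample, any $\Sigma$, and a $\Sigma$-compressor of length $n$. With $0/0=0$, put
\[
\xi=\sup_{s\in\{0,1\}^*}\frac{|\inner{g,\Phi(s)\Sigma^{1/2}}|}{\|\Phi(s)\|_\Sigma\sqrt{1+\len(s)}}.
\]
We have $\Pr(\xi>u)\le\sum_{\ell\ge0}2^{\ell+1}e^{-u^2(\ell+1)/2}$, so $\E\xi\lesssim1$. The string encoding $t$ satisfies $\E\|\Phi(s)\|_\Sigma^2\le1+\|t\|_\Sigma^2\le2$. Unbiasedness and Cauchy--Schwarz give $\inner{g,t\Sigma^{1/2}}\le\xi\sqrt{2(1+n)}$ for all $t\in T$.
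\end{proof}

\section{Upper Bounds in Every Dimension}

We need a standard consequence of the relative Vapnik--Chervonenkis inequalities \cite[Theorem 5.1]{BBL}. It applies because the sets in its statement form a family of VC dimension $O(N^4)$.

\begin{lemma}\label{lem:vc}
Let $\mu$ be a probability measure on $\R^N$ and let $M\ge2$ be an integer. There are $M$ points in the support of $\mu$, possibly with repetitions, whose empirical measure $\mu_M$ satisfies
\[
\tfrac12\mu(S)-\eta\le\mu_M(S)\le2\mu(S)+\eta,\qquad\eta=\frac{CN^4\log M}{M},
\]
whenever $S=\{q\le0\}$ or $S=\{q>0\}$ for a polynomial $q$ of degree at most $4$.
\end{lemma}

\subsection{Proof of Theorem \ref{thm:cover}}

After a coarse approximation in the Frobenius norm, only the top $r$ eigenvectors of $\Sigma$ matter. Describing them accurately would take about $rd$ bits. We describe them with about $r^2$ bits instead. The error is then large in norm, but it can be made small in any one quadratic form chosen by the encoder. For this we use a Gaussian codebook, as is done for vector quantization in \cite{vq}.

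\begin{lemma}\label{lem:frames}
For $1\le r\le d$ there is $\ZZ\subset\R^{d\times r}$ with $\log|\ZZ|\lesssim r^2+\log(2d)$ and the following property. For every $U\in\R^{d\times r}$ with orthonormal columns and every positive semidefinite quadratic form $Q$ on $\R^{d\times r}$, some $Z\in\ZZ$ satisfies $Q(Z-U)\le\frac2r\tr Q$.
\end{lemma}
\begin{proof}
Let $\gamma$ be the standard Gaussian measure on $\R^{d\times r}$. The set $S=\{z:Q(z)\le2\tr Q\}$ is symmetric, and $\gamma(S)\ge1/2$ by Markov's inequality. The matrix $v=\sqrt r\,U$ has $\|v\|_F=r$, so
\[
\gamma(v+S)=e^{-r^2/2}\int_S\cosh\inner{v,z}\,d\gamma(z)\ge\tfrac12e^{-r^2/2}.
\]
Apply Lemma \ref{lem:vc} to $\gamma$, choosing $M$ so that $\eta<\frac14e^{-r^2/2}$. This is possible with $\log M\lesssim r^2+\log(2d)$. The resulting points meet every such set $v+S$. Divide them by $\sqrt r$.
\end{proof}

The next lemma uses $\ZZ$ twice. The first use finds the coordinates of the residual along the eigenvectors. The second maps these coordinates back to $\R^d$.

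\begin{lemma}\label{lem:key}
For every $\eps>0$ and every integer $1\le r\le d$, the set $T$ has a simultaneous $11\eps$-cover $\mathcal Y$ with
\[
\log|\mathcal Y|\le2\,\Ent\big(\HH,\eps\sqrt{r/d}\big)+C\big(r^2+\log(2d)\big).
\]
\end{lemma}
\begin{proof}
By scaling, assume $\eps=1$. Put $\delta=\sqrt{r/d}$. For each $\Sigma'\in\Sd$ fix a $\delta$-cover $\mathcal C(\Sigma')$ of $T$ in $\|\cdot\|_{\Sigma'}$, of log-size at most $\Ent(\HH,\delta)$. Given $t\in T$ and $\Sigma\in\Sd$, we construct $y$ in four steps and then count its possible values.

\emph{Step 1: a coarse approximation.} Choose $c_0\in\mathcal C(I/d)$ within $\delta$ of $t$. The residual $b=t-c_0$ satisfies $\|b\|_F^2\le r$.

\emph{Step 2: the eigenvalues.} Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\Sigma$, and set $\lambda_{d+1}=0$. Let the columns of $U\in\R^{d\times r}$ be orthonormal eigenvectors for $\lambda_1,\dots,\lambda_r$. Let $\Lambda$ be the $r\times r$ diagonal matrix with entries $(\lfloor r\lambda_i\rfloor+1)/r$. Then $\Lambda_{ii}>\lambda_i$ and $\tr\Lambda\le2$. The numbers $r\Lambda_{ii}$ are positive integers with sum at most $2r$, so $\Lambda$ has at most $\binom{2r}{r}\le4^r$ possible values. For a matrix $a$ with $r$ columns write $\|a\|_\Lambda=\|a\Lambda^{1/2}\|_F$.

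\emph{Step 3: approximating $bU$.} The quadratic form
\[
Q(F)=\|bF\|_\Lambda^2+\delta^2\|F\|_\Lambda^2,\qquad F\in\R^{d\times r},
\]
has trace $(\|b\|_F^2+\delta^2d)\tr\Lambda\le4r$. Lemma \ref{lem:frames} gives $Z\in\ZZ$ with $Q(Z-U)\le8$. Hence
\[
\|b(Z-U)\|_\Lambda\le3,\qquad\|Z\|_\Lambda\le\sqrt2+\sqrt8/\delta\le5/\delta.
\]
The second inequality says that $\Sigma'=\frac{\delta^2}{25}Z\Lambda Z^T$ belongs to $\Sd$. Choose $c_1\in\mathcal C(\Sigma')$ within $\delta$ of $t$, which means that $\|(c_1-t)Z\|_\Lambda\le5$. Then $a_0=(c_1-c_0)Z$ satisfies
\[
\|a_0-bU\|_\Lambda\le\|(c_1-t)Z\|_\Lambda+\|b(Z-U)\|_\Lambda\le8.
\]
Let $a$ be the point of the convex set $\{a':\|a'\|_F^2\le r\}$ nearest to $a_0$ in the Euclidean norm $\|\cdot\|_\Lambda$. This set contains $bU$, so
\[
\|a-bU\|_\Lambda\le8,\qquad\|a\|_F^2\le r.
\]

\emph{Step 4: returning to $\R^d$.} The quadratic form $F\mapsto\|aF^T\|_\Sigma^2$ on $\R^{d\times r}$ has trace $\|a\|_F^2\tr\Sigma\le r$. Lemma \ref{lem:frames} gives $Z'\in\ZZ$ with $\|a(Z'-U)^T\|_\Sigma^2\le2$. Put $y=c_0+aZ'^T$. Then
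\[
t-y=b(I-UU^T)+(bU-a)U^T+a(U-Z')^T.
\]
In $\|\cdot\|_\Sigma$, the first term is at most $\sqrt{\lambda_{r+1}}\,\|b\|_F\le1$. The second is at most $\|bU-a\|_\Lambda\le8$, since $U^T\Sigma U\preceq\Lambda$. The third is at most $\sqrt2$. Thus $\|t-y\|_\Sigma\le11$.

Finally, $y$ is determined by $(c_0,\Lambda,Z,c_1,Z')$, and the cover containing $c_1$ is determined by $(\Lambda,Z)$. So $y$ takes at most $4^r|\ZZ|^2e^{2\Ent(\HH,\delta)}$ values.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cover}]
The bound on $\Ent$ follows from Lemma \ref{lem:converse}. For \eqref{eq:main}, assume that the integral is finite and put $\delta=\sqrt{r/d}$. For each $j\ge0$, Lemma \ref{lem:key} gives a simultaneous $2^{-j}$-cover $\mathcal Y_j$. Let $\Phi$ be the decoder that reads $j$ and the name of a point in $\mathcal Y_j$. This takes
\[
n_j\lesssim j+r^2+\log(2d)+\Ent(\HH,2^{-j}\delta/11)
\]
bits. Since $\Ent(\HH,\cdot)$ is nonincreasing,
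\[
\sum_{j\ge0}2^{-j}\sqrt{n_j}\lesssim r+\sqrt{\log(2d)}+\int_0^1\sqrt{\Ent(\HH,\eps\delta)}\,d\eps.
\]
Lemma \ref{lem:debias} applies to every $t\in T$ and every positive definite $\Sigma\in\Sd$, with the same decoder $\Phi^*$. Lemma \ref{lem:minimax} then gives \eqref{eq:main}.

For (a), the squared integral is $\lesssim_p n(d/r)^{p/2}$. Let $\rho=(nd^{p/2})^{2/(4+p)}\ge1$, so that $\rho^2=n(d/\rho)^{p/2}$, and take $r=\min(d,\lceil\rho\rceil)$. Then $r^2\le4\rho^2$ and $n(d/r)^{p/2}\le\max(n,\rho^2)$. Also $\log(2d)\lesssim_p\rho^2$.

For (b), take $r=\min(d,\lceil\sqrt n\rceil)$. Then $r^2\le4n$, and the squared integral is $\lesssim n\log(2d/r)\lesssim n\log(2+d^2/n)$. Since $n\log(1+d^2/n)$ increases with $n$, we also have $\log(2d)\le\log(1+d^2)\le n\log(2+d^2/n)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:endpoint}}

We let $r$ grow with the accuracy. Once $r$ reaches $d$, the encoder can afford to describe $\Sigma$ itself, and the chain ends with an unbiased estimator.

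\begin{lemma}\label{lem:net}
There is $\mathcal P\subset\Sd$ with $\log|\mathcal P|\lesssim d^2$ such that every $\Sigma\in\Sd$ satisfies $\Sigma\preceq C\Sigma'$ for some $\Sigma'\in\mathcal P$.
\end{lemma}
\begin{proof}
Round the entries of $\Sigma^{1/2}$ to adjacent multiples of $1/d$, independently and without bias, obtaining $B=\Sigma^{1/2}+F$. The entries of $F$ are independent, centered and bounded by $1/d$. Hence $\|F\|\lesssim1/\sqrt d$ for some outcome \cite[Theorem 4.4.5]{Ver}. For this outcome $\|B\|_F\le2$ and
\[
\Sigma=(B-F)(B-F)^T\preceq2BB^T+(C/d)I.
\]
The right side has trace $O(1)$. Let $\Sigma'$ be its normalization to trace one. The entries of $dB$ are $d^2$ integers whose absolute values sum to at most $2d^2$, so there are $e^{O(d^2)}$ possibilities.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:endpoint}]
By Lemma \ref{lem:gauss} it remains to treat $n=1+\ADLav(\HH)<\infty$. Let $J\ge0$ be the least integer with $4^Jn\ge d^2$.

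For $j<J$ put $r_j=\lceil(4^jnd)^{1/3}\rceil\le d$. Lemma \ref{lem:converse} gives $\Ent(\HH,\eps)\lesssim n/\eps^2$ for $\eps\le1$. By Lemma \ref{lem:key} there is a simultaneous $2^{-j}$-cover $\mathcal Y_j$ with
\[
\log|\mathcal Y_j|\lesssim4^jnd/r_j+r_j^2+\log(2d)\lesssim(4^jnd)^{2/3}.
\]
For each $\Sigma'\in\mathcal P$ fix a $\Sigma'$-compressor of length $n$. Let $\Phi$ accept two kinds of strings. The first names $j<J$ and a point of $\mathcal Y_j$, which $\Phi$ returns. The second names $\Sigma'\in\mathcal P$ and a list of strings for its compressor, and $\Phi$ returns the average of their decodings.

Fix $t\in T$ and a positive definite $\Sigma\in\Sd$. For $j<J$, a string of the first kind achieves error $2^{-j}$ with $n_j\lesssim(4^jnd)^{2/3}$ bits. For $j=J$, choose $\Sigma'$ by Lemma \ref{lem:net} and use $\lceil C4^J\rceil$ independent runs of its compressor. The result is unbiased and has variance at most $4^{-J}$ in $\|\cdot\|_\Sigma$. Its expected length is $n_J\lesssim d^2+4^Jn\lesssim4^Jn$. Therefore
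\[
\sum_{j=0}^J2^{-j}\sqrt{n_j}\lesssim(nd)^{1/3}\sum_{j\ge0}2^{-j/3}+\sqrt n\lesssim(nd)^{1/3}+\sqrt n.
\]
The decoder depends on neither $t$ nor $\Sigma$, so Lemmas \ref{lem:debias} and \ref{lem:minimax} finish the proof.
\end{proof}

\section{Lower Bounds in Every Dimension}

We use three standard facts.
\begin{itemize}
\item The Hanson--Wright inequality \cite[Theorem 6.2.1]{Ver}: for a uniform sign vector $w$ and a symmetric matrix $Q$,
\[
\Pr\big(|w^TQw-\tr Q|\ge s\big)\le2\exp\big(-c\min(s^2/\|Q\|_F^2,\ s/\|Q\|)\big).
\]
\item Sudakov's inequality \cite[Theorem 7.4.1]{Ver}: $T$ has an $\eps$-cover in $\|\cdot\|_\Sigma$ of log-size $O(w_\Sigma(T)^2/\eps^2)$.
\item The Gilbert--Varshamov bound: $\{0,1\}^k$ contains at least $e^{k/8}$ points at pairwise Hamming distance at least $k/4$.
\end{itemize}

\subsection{Proof of Theorem \ref{thm:tight}}

The class will consist of $2^{r^2}$ suitably scaled random sign matrices of size $r\times d$. For any fixed $\Sigma$, all but a few of them form a set of small Gaussian width. On the other hand, each matrix is hard to approximate on its own row space. We begin with the second property.

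\begin{lemma}\label{lem:smallball}
Let $r\le d$ and let $W$ be uniform in $\{\pm1\}^{r\times d}$. For every $B\in\R^{r\times d}$,
\[
\Pr\big(\|BW^T-I_r\|_F\le\sqrt r/4\big)\le2e^{-cr^2}.
\]
\end{lemma}
\begin{proof}
Let $k=\lceil r/2\rceil$ and let $\sigma$ be the $k$-th largest singular value of $B$.

Suppose that $\sigma\le3/\sqrt r$. Let $P$ be the orthogonal projection onto the left singular vectors numbered $k,\dots,r$. Then $\tr P\ge r/2$ and $\|PB\|_F^2\le9$. On the event in question,
\[
\inner{PB,W}=\tr(PBW^T)\ge\tr P-\|P\|_F\sqrt r/4\ge r/4.
\]
By Hoeffding's inequality this has probability at most $e^{-r^2/288}$.

Suppose that $\sigma>3/\sqrt r$. Let $P$ be the orthogonal projection onto the first $k$ right singular vectors. On the event, $\sigma\|PW^T\|_F\le\|BW^T\|_F\le\frac54\sqrt r$, so $\|PW^T\|_F^2\le\frac{25}{144}r^2\le kr/2$. The map $W\mapsto\|PW^T\|_F^2$ is the quadratic form of an orthogonal projection of rank $kr$. Hanson--Wright bounds the probability by $2e^{-ckr}$.
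\end{proof}

\begin{lemma}\label{lem:random}
There is a constant $C_0$ with the following property. If $r$ is an integer with $r^2\ge C_0\log(2d)$ and $1\le r\le d/C_0$, then some finite class of functions $[r]\to[0,1]^d$ satisfies
\[
\ADL(\HH)\gtrsim r^2,\qquad\ADLav(\HH)\lesssim\log(2d)+\frac{r^3}d,
\]
and, for all $\eps>0$,
\[
\Ent(\HH,\eps)\lesssim\log(2d)+r^2\min\Big(1,\frac r{d\eps^2}\Big).
\]
\end{lemma}
\begin{proof}
Apply Lemma \ref{lem:vc} to the uniform measure $\mu$ on $\{\pm1\}^{r\times d}$, with $M=2^{r^2}$. Then $\eta\lesssim d^{10}/M$, so $\eta\le2^{-r^2/2}$ if $C_0$ is large. For each selected matrix $W$, with rows $W_x$, put in $\HH$ the function
\[
h_W(x)=\tfrac12\mathbf 1+\tfrac12\sqrt{r/d}\;W_x\in[0,1]^d.
\]
The common term $\frac12\mathbf 1$ affects none of the quantities in the lemma, so we drop it.

\emph{The lower bound.} Take $\DD$ uniform on $[r]$. Then $h_W$ is represented by $t/2$, where $t=W/\sqrt d$. By Lemma \ref{lem:converse}, the selected matrices $t$ have a simultaneous $\frac18$-cover $\mathcal Y$ with $\log|\mathcal Y|\lesssim1+\ADL(\HH)$.

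Call $W$ \emph{good} if $\|tt^T-I_r\|_F\le\sqrt r/8$. Under $\mu$ we have $\E\|tt^T-I_r\|_F^2=r(r-1)/d$. So $\mu(\text{good})\ge1-64r/d\ge1/2$. Goodness is a polynomial condition of degree four, and hence $\mu_M(\text{good})\ge\frac14-\eta\ge\frac18$.

For a good selected $W$ take $\Sigma=t^Tt/r$, which has trace one. Some $y\in\mathcal Y$ satisfies
\[
\|(y-t)t^T\|_F=\sqrt r\,\|y-t\|_\Sigma\le\sqrt r/8,
\]
and therefore $\|yt^T-I_r\|_F\le\sqrt r/4$. For a fixed $y$ this is a quadratic condition on $W$. By Lemmas \ref{lem:smallball} and \ref{lem:vc}, it has $\mu_M$-measure at most $4e^{-cr^2}+\eta$. Thus $|\mathcal Y|(4e^{-cr^2}+\eta)\ge\frac18$. For large $C_0$ this gives $\log|\mathcal Y|\gtrsim r^2$, and then $\ADL(\HH)\gtrsim r^2$.

\emph{The upper bounds.} Fix any distribution $\DD$ on $[r]$ and any $\Sigma\in\Sd$. Regard $W$ as a vector in $\R^{rd}$ and let $Q=\operatorname{diag}(\DD)\otimes\Sigma$, so that $\tr Q\le1$. The matrix representing $h_W$, multiplied by $\Sigma^{1/2}$, is $\frac12\sqrt{r/d}\,Q^{1/2}W$.

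Let $P$ be the spectral projection of $Q$ onto its eigenvalues larger than $1/r^2$, and put $Q'=P+r^2Q(I-P)$. Then $0\preceq Q'\preceq I$ and $\|Q'\|_F^2\le\tr Q'\le r^2$. By Hanson--Wright there is a universal $C$ such that $\mu(W^TQ'W>Cr^2)\le1/M$. Call $W$ \emph{exceptional} if $W^TQ'W>Cr^2$. By Lemma \ref{lem:vc}, at most $2+M\eta\lesssim d^{10}$ selected matrices are exceptional.

Every other selected $W$ has $\|PW\|\lesssim r$ and $\|Q^{1/2}(I-P)W\|\lesssim1$. Taking maxima over these $W$,
\begin{align*}
\E\max_W\inner{g,Q^{1/2}W}
&\le\E\max_W\inner{Q^{1/2}g,PW}+\E\max_W\inner{g,Q^{1/2}(I-P)W}\\
&\lesssim r\sqrt{\tr Q}+\sqrt{\log M}\lesssim r.
\end{align*}
So the non-exceptional part of the class has $w_\Sigma^2\lesssim r^3/d$.

To bound $\ADLav$, encode an exceptional function by its index, and encode the others by Lemma \ref{lem:gauss}. To bound $\Ent$, add the exceptional functions to the cover given by Sudakov's inequality, or use the trivial bound $\log M\le r^2$ when that is smaller.
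\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tight}]
In (a) let $\rho^2=(nd^{p/2})^{4/(4+p)}$, and in (b) let $\rho^2=n\log(2+d^2/n)$. Let $C_1$ be a sufficiently large constant.

Suppose first that $\rho^2\le C_1n$. Take all functions $[k]\to\{0,e_1\}$. This class has $\Ent\le k$ and $\ADLav\le k$. With $\DD$ uniform and $\Sigma=e_1e_1^T$, Gilbert--Varshamov gives $\Ent(\HH,1/5)\ge k/8$. By Lemma \ref{lem:converse}, $1+\ADL(\HH)\gtrsim k$. So $k=\lceil Cn\rceil$ works for large $C$.

Now suppose that $\rho^2>C_1n$. Put $r=\lfloor\rho\rfloor$ and $\delta=\sqrt{r/d}$. Then $r^2\ge C_0\log(2d)$. We check below that $r\le d/C_0$. Lemma \ref{lem:random} then gives a class with $\ADL\gtrsim\rho^2\gtrsim n+\rho^2$ and
\[
\Ent(\HH,\eps)\lesssim n+r^2\min(1,\delta^2/\eps^2).
\]

In (a), $(d/\rho)^{p/2}=\rho^2/n>C_1$, so $d/r\ge C_1\ge C_0$. Moreover
\[
r^2\min(1,\delta^2/\eps^2)\le r^2(\delta/\eps)^p\le\rho^2(\rho/d)^{p/2}\eps^{-p}=n/\eps^p.
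\]
For $p=2$ we also have $r^3/d\le n$, so $\ADLav\lesssim n$.

In (b), $x=d^2/n$ satisfies $\log(2+x)>C_1$. Hence $(d/r)^2\ge x/\log(2+x)\ge\sqrt x$. It follows that $d/r\ge C_0$ and $\log(2/\delta)\gtrsim\log(2+x)$. The function $\eps^2\log(2/\eps)$ increases on $(0,1]$, so
\[
r^2\min(1,\delta^2/\eps^2)\le r^2\,\frac{\log(2/\eps)}{\log(2/\delta)}\lesssim n\log(2/\eps).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:norms}}

We use the following case of Pietsch's domination theorem \cite[Theorem 2.12]{DJT}. Suppose that $\sum_i\|v_i\|_L^2\le B$ for every finite family with $\sum_iv_iv_i^T\preceq I$. Then there is a probability measure $\nu$ on the Euclidean unit ball such that $\|v\|_L^2\le B\int\inner{u,v}^2d\nu(u)$ for all $v$.

\begin{proof}
Since $\int uu^Td\nu(u)\in\Sd$, it suffices to verify Pietsch's condition with $B\lesssim K$. Let $\sum_iv_iv_i^T\preceq I$, with all $v_i\ne0$. For $0<\delta\le1$, replace $v_i$ by $\lfloor\|v_i\|_L^2/\delta^2\rfloor$ copies of $\delta v_i/\|v_i\|_L$. This preserves the matrix inequality, and the change in $\sum_i\|v_i\|_L^2$ tends to zero with $\delta$. We may thus assume that $v_1,\dots,v_k$ all have $\|v_i\|_L=\delta$, and we must show that $k\delta^2\lesssim K$.

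On $\XX=[k]\times[k]$ consider the class of functions
\[
h_z(i,j)=z_{ij}v_i,\qquad z\in\{\pm1\}^{k\times k}.
\]
Given a sample, let $\DD_i$ be the mass of row $i$ and let $q_i=(\DD_i+1/k)/2$. The encoder draws $i$ with probability $q_i$, and sends $i$ and the $k$ signs of that row. The decoder returns $h_z/q_i$ on row $i$ and zero elsewhere. This estimator $\hat h$ is unbiased, and for every unit vector $u$,
\[
\E_{x\sim\DD}\E\inner{u,\hat h(x)}^2=\sum_i\frac{\DD_i}{q_i}\inner{u,v_i}^2\le2.
\]
Hence $\ADL(\HH)\lesssim k$.

Under the uniform distribution, Gilbert--Varshamov gives at least $e^{k^2/8}$ functions at pairwise distance at least $\delta$. Admissibility now yields
\[
k^2/8\le\log\NN_L(\HH,\delta/3)\lesssim Kk/\delta^2,
\]
as required.
\end{proof}

Taking $k=d$, $v_i=e_i$ and $\|\cdot\|_L=\|\cdot\|_\infty$ in this construction gives the $\ell_\infty$ example mentioned after Theorem \ref{thm:norms}.

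\end{document}
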